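# THE MINIMAX RISK FOR THE MEAN FUNCTION OF A COMPOUND CYCLIC POISSON PROCESS WITH ROUNDED EVENT TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the mean function of a compound cyclic Poisson process with known period $\tau$, from one realization on $[0,n]$ whose event times are rounded up to integers. The intensity is bounded but need not be smooth, and the marks have bounded mean and variance. We determine the minimax mean-squared error at a time $t$, up to constant factors, for every $\tau$ and $t$. At an integer $t$ it has order $n^{-2/3}$ for almost every $\tau$. When an associated sequence of planar tori with a marked point has a generic limit, we also find the exact constant on the scale $n^{-1/2}$. It follows that, for non-integer $t$ and a period drawn from any density, $\sqrt n$ times the minimax risk has a non-degenerate limit law.

2020 Mathematics Subject Classification: 62M09, 62C20, 62G20, 11K60.

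Keywords and phrases: compound cyclic Poisson process, mean function, rounded data, minimax risk, Diophantine approximation, random lattice.

## 1. Introduction

Let $N$ be a Poisson process on $[0,\infty)$ whose intensity $\lambda$ has a known period $\tau>0$. Write $\Lambda(t)=\int_0^t\lambda(s)\,ds$, and let $\theta=\Lambda(\tau)/\tau$ be the global intensity. Let the marks $X_1,X_2,\dots$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, and independent of $N$. The compound cyclic Poisson process $Y(t)=\sum_{i\le N(t)}X_i$ has mean function
$$\psi(t)=\mu\Lambda(t)=\mu\,(\theta t+D(t)),\tag{1.1}$$
where $D$ is $\tau$-periodic and $D(0)=0$. We regard $D$ as a function on $\mathbf R$.

Ruhiyat, Mangku and Purnaba [12] estimated $\psi(t)$ consistently from one realization on $[0,n]$, and in [9] these authors obtained a mean-squared error of order $1/n$. The estimator in [9] reads $N$ at the times $k\tau$ and $k\tau+t_r$, where $t_r$ is the residue of $t$ modulo $\tau$. These readings are unavailable when events are recorded by date and the period is not a whole number of days. We therefore ask how well $\psi(t)$ can be estimated from
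$$N(1),N(2),\dots,N(n)\quad\text{and}\quad X_1,\dots,X_{N(n)}.\tag{1.2}$$

Fix $0<L\le\theta_0$, $\mu_0>0$ and $\sigma_0\ge0$. We assume that
$$0<\theta\le\theta_0,\qquad |\lambda-\theta|\le L\ \text{ a.e.},\qquad |\mu|\le\mu_0,\qquad \sigma\le\sigma_0.\tag{1.3}$$
Our object is the minimax risk
$$R_n(\tau,t)=\inf_{\hat\psi}\ \sup\ \mathbf E(\hat\psi-\psi(t))^2,$$
where $\hat\psi$ is based on (1.2) and the supremum is over all models with period $\tau$ that satisfy (1.3).

Some restriction beyond local integrability is needed. Suppose that $\tau$ is irrational and $t\notin\tau\mathbf Z$. Moving a sufficiently narrow periodic spike of unit mass from just before $t$ to just after $t$ changes $\Lambda(t)$ by one, but affects at most two of the $n$ expected counts.

Under (1.3), the answer depends on how well $t$ is approximated by integers modulo $\tau$. Theorem 1 gives the order of $R_n$ with no arithmetic assumption on $\tau$ or $t$. Theorem 2 gives the exact constant along sequences for which certain lattices converge to a generic limit. Theorem 3 shows that for non-integer $t$ and almost every $\tau$ the sequence $\sqrt nR_n$ has no limit, although it has a limit law when $\tau$ is drawn from a density.

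For exact event times, efficient estimation of $\Lambda$ is understood to second order [3]. Aggregated counts are treated in [4] and [8], where the same bins are used in every replication, so that no arithmetic question arises.

The closest work is that of Johnstone and Raimondo [5] on periodic boxcar deconvolution, continued in [6]. Our expected counts are samples of such a convolution of $\lambda$. In [5] the noise is Gaussian and white, the loss is integrated squared error, and the classes are hyperrectangles and ellipsoids. The order of the risk is found there for badly approximable widths, and up to logarithmic factors for almost all widths. It is also shown there that the risk can exceed its usual order infinitely often. The role of Diophantine approximation in problems of this kind is thus due to [5]. To our knowledge, a pointwise risk formula valid for every period and a limit law for the exact minimax constant have not been obtained in either model.

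Matching a linear estimator with a two-point lower bound, as in Theorem 1, follows the principle developed in [1]. Deriving limit laws from the equidistribution of lattices follows [2], [10] and [11].

Section 2 contains the estimator and the statements. Five lemmas are proved in Section 3, and the theorems in Section 4.

## 2. The Estimator and Results

Let $\|x\|$ be the distance from $x$ to $\tau\mathbf Z$, and let
$$b(x,h)=\#\{i\in\mathbf Z:\ |i|\le x,\ \|i\|\le h\}.$$
Define
$$\rho_n(\tau,t)=\inf\left\{h^2+\frac{|j|\,b(|j|,h)}{b(n,h)}:\ j\in\mathbf Z,\ h>0,\ \|t-j\|\le h\right\}.\tag{2.1}$$

Put $\hat\theta_n=N(n)/n$. Let $\hat\mu_n$ be the average of the observed marks, truncated to $[-\mu_0,\mu_0]$, with $\hat\mu_n=0$ if $N(n)=0$. Whenever the set
$$I=I(s,j,h)=\{i\in\mathbf Z:\ |j|\le i\le n-|j|,\ \|i-s\|\le h\}$$
is non-empty, put
$$\hat D_n(s,j,h)=\frac1{\#I}\sum_{i\in I}\big(N(i+j)-N(i)\big)-j\hat\theta_n.$$
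Choose a pair $(j,h)$ that comes within $1/n$ of the infimum in (2.1). Our estimator is
$$\hat\psi_n(t)=\big(t\hat\theta_n+\hat D_n(0,j,h)\big)\hat\mu_n,\tag{2.2}$$
where the term $\hat D_n$ is omitted if $b(n,h)<16\,b(|j|,h)$. It averages over blocks that begin near phase $0$ and end near phase $t$. A block may span many periods.

**Theorem 1** (Order of the minimax risk). *Assume (1.3) and let $A>1$. There are $c,C>0$, depending only on $A$ and the constants in (1.3), such that for all $\tau,t\in[1/A,A]$ and all integers $n\ge2A$,*
$$c\left(\rho_n(\tau,t)+\frac1n\right)\le R_n(\tau,t)\le\sup\mathbf E(\hat\psi_n(t)-\psi(t))^2\le C\left(\rho_n(\tau,t)+\frac1n\right).$$

**Corollary 1.** *Assume (1.3), fix $\tau,t>0$, and let $n\to\infty$.*

(a) *Let $\tau=p/q$ in lowest terms. Then $R_n\asymp1/n$ if $qt\in\mathbf Z$, and $R_n\asymp1$ otherwise.*

(b) *If $\tau$ is irrational and $t\notin\tau\mathbf Z$, then $R_n\to0$ and $nR_n\to\infty$.*

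(c) *If $t$ is an integer, then $R_n\asymp n^{-2/3}$ for almost every $\tau$.*

(d) *If $\tau$ is badly approximable, then*
$$R_n\asymp\frac1n+\min_{j\in\mathbf Z}\left\{\|t-j\|^2+(|j|/n)^{2/3}\right\}.$$
*This has order $n^{-2/3}$ for integer $t$, and $n^{-1/2}$ for every other rational $t$.*

The exact constant comes from a Gaussian problem in two dimensions. Let $\Gamma\subset\mathbf R^2$ be a lattice of covolume one, let $\mathbb T=\mathbf R^2/\Gamma$, and let $\xi\in\mathbb T$. Let $\mathcal G$ be the set of real trigonometric polynomials $g(x,y)$ on $\mathbb T$ with $|\partial_yg|\le1$. Suppose that one observes
$$\partial_xg+\text{standard Gaussian white noise on }\mathbb T.\tag{2.3}$$
Denote by $\Phi(\Gamma,\xi)$ the minimax mean-squared error over $\mathcal G$ for estimating $g(\xi)-g(0)$. Call $\Gamma$ *generic* if none of its non-zero vectors lies on a coordinate axis.

To $(n,\tau,t)$ we associate the scales
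$$h_n=(\tau/L)^{1/2}(\theta_0/n)^{1/4},\qquad J_n=\tau/h_n,$$
and the lattice and point
$$\Gamma_n=\left\{\left(\frac j{J_n},\frac{j+k\tau}{h_n}\right):j,k\in\mathbf Z\right\},\qquad \xi_n=\left(0,\frac t{h_n}\right).$$
Convergence $(\Gamma_n,\xi_n)\to(\Gamma,\xi)$ has its usual meaning: $\Gamma_n=M_n\Gamma$ for matrices $M_n$ tending to the identity, and $M_n^{-1}\xi_n\to\xi$ in $\mathbb T$.

**Theorem 2** (Exact constant). *Assume (1.3). Let $n\to\infty$ along any sequence, and let $\tau,t\in[1/A,A]$ possibly depend on $n$. If $(\Gamma_n,\xi_n)\to(\Gamma,\xi)$ and $\Gamma$ is generic, then*
$$R_n(\tau,t)=\mu_0^2L\tau\sqrt{\theta_0/n}\;\big(\Phi(\Gamma,\xi)+o(1)\big).$$

For $q\in\{2,3,\dots,\infty\}$, define a law $m_q$ for $(\Gamma,\xi)$ as follows. The lattice $\Gamma$ has the $SL_2(\mathbf R)$-invariant probability distribution. Given $\Gamma$, the point $\xi$ is uniform on the elements of exact order $q$ in $\mathbb T$ if $q<\infty$, and uniform on $\mathbb T$ if $q=\infty$. Let $\Phi_q$ be the random variable $\Phi(\Gamma,\xi)$ under $m_q$.

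**Theorem 3** (Limit law of the minimax risk). *Assume (1.3). Fix a non-integer $t>0$ with denominator $q$, where $q=\infty$ for irrational $t$. If $\tau$ is drawn from any probability density on $(0,\infty)$, then*
$$\frac{\sqrt n\,R_n(\tau,t)}{\mu_0^2L\tau\sqrt{\theta_0}}\ \xrightarrow{\ d\ }\ \Phi_q.\tag{2.4}$$
*The limit is almost surely positive and finite, and $\mathbf P(\Phi_q>x)\asymp1/x$ as $x\to\infty$. Moreover, for almost every $\tau$,*
$$\liminf_{n\to\infty}\sqrt n\,R_n(\tau,t)<\infty=\limsup_{n\to\infty}\sqrt n\,R_n(\tau,t).\tag{2.5}$$

The period is still known to the statistician in Theorem 3. Its distribution only serves to describe how the number $R_n(\tau,t)$ varies with $\tau$.

## 3. Some Technical Lemmas

Throughout, $\tau,t\in[1/A,A]$ and $n\ge2A$. The letters $c$ and $C$ denote positive constants that may change from line to line.

By (1.3), $D$ is $L$-Lipschitz and $|D|\le L\tau/2$. The counts $Z_i=N(i+1)-N(i)$, $0\le i<n$, are independent Poisson variables with
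$$\mathbf EZ_i=\theta+D(i+1)-D(i)\le2\theta_0.$$
In particular, $\mathbf E(\hat\theta_n-\theta)^2\le C/n$.

We use the following standard two-point bound. Suppose that an estimand has values $\gamma_0,\gamma_1$ under laws $P_0,P_1$, and let $\chi=\mathbf E_0(dP_1/dP_0)^2$. If an estimator $T$ has mean-squared error at most $r$ under both laws, then
$$|\gamma_1-\gamma_0|\le\mathbf E_1|T-\gamma_1|+\mathbf E_1|T-\gamma_0|\le(1+\sqrt\chi)\sqrt r.\tag{3.1}$$
If the $Z_i$ have mean $\theta_0$ under $P_0$ and means $\theta_0+\Delta_i$ under $P_1$, then $\chi=\exp(\sum\Delta_i^2/\theta_0)$.

**Lemma 1.** *Let $x,h>0$ and let $k,l$ be positive integers. A set of integers that lies in an interval of length $kx$, and whose residues modulo $\tau$ lie in an arc of length $lh$, has at most $kl\,b(x,h)$ elements. Consequently*
$$b(kx,lh)\le4kl\,b(x,h),\qquad\text{and}\qquad b(x,h)\ge\frac{xh}{2\tau}\quad\text{if }h\le\tau.$$

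**Proof.** Cut the interval into $k$ equal parts and the arc into $l$ equal parts. Within each of the resulting $kl$ classes, the differences from one fixed element are distinct integers counted by $b(x,h)$. This gives the first two claims. For the last, apply the first to the integers in $[0,x]$ with $l=\lceil\tau/h\rceil$. ∎

**Lemma 2.** *Let $r_n$ be the minimax mean-squared error for estimating $\Lambda(t)$ from $Z_0,\dots,Z_{n-1}$. Then $R_n\ge\mu_0^2r_n$, and every estimator $\hat\Lambda$ satisfies*
$$\big(\mathbf E(\hat\Lambda\hat\mu_n-\psi(t))^2\big)^{1/2}\le\mu_0\big(\mathbf E(\hat\Lambda-\Lambda(t))^2\big)^{1/2}+Cn^{-1/2}.$$

**Proof.** For the first claim take $X_i\equiv\mu_0$. For the second, write
$$\hat\Lambda\hat\mu_n-\psi(t)=\hat\mu_n(\hat\Lambda-\Lambda(t))+\Lambda(t)(\hat\mu_n-\mu).$$
Conditioning on $N(n)$ gives
$$\mathbf E(\hat\mu_n-\mu)^2\le2(\mu_0^2+\sigma_0^2)\,\mathbf E\frac1{N(n)+1}\le\frac C{\Lambda(n)}.$$
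Since $\Lambda(t)\le\theta(t+\tau)$ and $\Lambda(n)\ge\theta n/2$, we have $\Lambda(t)^2/\Lambda(n)\le C/n$. ∎

**Lemma 3.** *If $\|u-j\|\le h$ and $I=I(s,j,h)$ is non-empty, then*
$$\mathbf E\big(\hat D_n(s,j,h)-D(s+u)+D(s)\big)^2\le C\left(h^2+\frac{|j|\,b(|j|,h)}{\#I}+\frac{j^2}n\right).$$

**Proof.** For $i\in I$, the mean of $N(i+j)-N(i)-j\theta$ is $D(i+j)-D(i)$. This is within $3Lh$ of $D(s+u)-D(s)$.

The block average has the form $\sum w_lZ_l$ with $\sum|w_l|=|j|$. By Lemma 1, each $Z_l$ occurs in at most $2b(|j|,h)$ blocks, so $\max|w_l|\le2b(|j|,h)/\#I$. The variance of the average is therefore at most $4\theta_0|j|\,b(|j|,h)/\#I$. Replacing $\theta$ by $\hat\theta_n$ contributes the last term. ∎

The dual lattice $\Gamma^*$ is the rotation of $\Gamma$ through a right angle. It is therefore generic whenever $\Gamma$ is.

**Lemma 4.** *There are absolute constants $c,C>0$ such that*
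$$\Phi(\Gamma,\xi)\ge c\,|v|^{-2}\sin^2(\pi v\cdot\xi)$$
*for every non-zero $v\in\Gamma^*$, and $\Phi(\Gamma,\xi)\le C|v|^{-2}$ for a shortest non-zero $v\in\Gamma^*$.*

**Proof.** For the lower bound, apply (3.1) to $g=0$ and
$$g(z)=\frac{\sin(2\pi v\cdot z-\pi v\cdot\xi)}{2\pi|v|}.$$
Both functions belong to $\mathcal G$, and $\log\chi=\int_{\mathbb T}(\partial_xg)^2\le1$.

For the upper bound, a reduced basis gives a fundamental parallelogram of diameter $H\le C/|v|$. Represent $\xi$ by a vector $(x_0,y_0)$ of length at most $H$. Then
$$\frac1H\int_0^H\!\!\int_0^{x_0}\partial_xg\,dx\,dy$$
is within $3H$ of $g(\xi)-g(0)$. The rectangle of integration covers each point of $\mathbb T$ at most $CH^2$ times. Hence the displayed expression equals $\int_{\mathbb T}w\,\partial_xg$ for a function $w$ with $\int|w|\le H$ and $|w|\le CH$. Integrating $w$ against (2.3) estimates it without bias and with variance $\int w^2\le CH^2$. ∎

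For the last lemma, assume the hypotheses of Theorem 2. Note that $J_n\asymp1/h_n\asymp n^{1/4}$ and
$$Lh_n/J_n=\sqrt{\theta_0/n}.\tag{3.2}$$
Define a homomorphism $p_n:\mathbf R\to\mathbb T$ by $p_n(s)=M_n^{-1}(0,s/h_n)$. The definition of $\Gamma_n$ gives
$$p_n(\tau)=0,\qquad p_n(1)=-M_n^{-1}(1/J_n,0),\qquad p_n(t)\to\xi.$$
Thus, for a fixed trigonometric polynomial $g$ and uniformly in $s$,
$$\frac d{ds}g(p_n(s))=\frac{\partial_yg(p_n(s))+o(1)}{h_n},\qquad g(p_n(s+1))-g(p_n(s))=-\frac{\partial_xg(p_n(s))+o(1)}{J_n}.\tag{3.3}$$
So the bound on the intensity constrains $\partial_yg$, while the counts measure $\partial_xg$.

Write $\iota=\sqrt{-1}$ and $e(x)=\exp(2\pi\iota x)$. For $v=(v_1,v_2)\in\Gamma^*\setminus\{0\}$, put
$$\phi_v(s)=e(v\cdot p_n(s)),\qquad a_v=\frac1{Lh_n\tau}\int_0^\tau D(s)\overline{\phi_v(s)}\,ds.$$
Sums over $i$ without stated limits run over $0\le i<n$.

**Lemma 5.** *Under the hypotheses of Theorem 2, the following hold.*

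(i) *For continuous $G$ on $\mathbb T$, both $n^{-1}\sum_iG(p_n(i))$ and $\tau^{-1}\int_0^\tau G(p_n(s))\,ds$ tend to $\int_{\mathbb T}G$. If $G$ is a trigonometric polynomial, the second expression equals its limit for large $n$.*

(ii) *Uniformly over arcs $B$ modulo $\tau$, the number of integers $0\le i<n$ with residue in $B$ is $n(|B|/\tau+o(h_n))$.*

(iii) *For fixed $v\ne0$, uniformly over (1.3), we have $a_v=O(1)$ and*
$$\frac1{\sqrt{n\theta_0}}\sum_i\mathbf EZ_i\,\overline{\phi_v(i)}=-2\pi\iota v_1a_v+o(1).$$

**Proof.** Fix $m\ge1$. For $0<|k|\le mJ_n$, one of the points $(k/J_n,\pm\|k\|/h_n)$ is a non-zero vector of $\Gamma_n$. Since $\Gamma$ has no non-zero horizontal vector, $\|k\|\ge c_mh_n$ for large $n$. Summing a geometric series gives
$$\max_{0<|k|\le mJ_n}\Big|\sum_ie(ki/\tau)\Big|=O_m(J_n).\tag{3.4}$$

We have $\phi_v(s)=e(k_vs/\tau)$, where $k_v=(v_2+o(1))J_n$ is an integer. As $v_2\neq0$, this integer is non-zero for large $n$. Together with (3.4), this proves (i) for characters, and uniform approximation gives the general case.

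By the Erdős–Turán inequality [7], the discrepancy of the points $i/\tau$ modulo one is at most
$$\frac C{mJ_n}+C\sum_{1\le k\le mJ_n}\frac1{kn}\Big|\sum_ie(ki/\tau)\Big|\le\frac C{mJ_n}+O_m\!\left(\frac{J_n\log n}n\right).$$
Since $m$ is arbitrary, (ii) follows.

For (iii), integration by parts gives $|a_v|\le J_n/(2\pi|k_v|)=O(1)$. By Jackson's theorem, there is a $\tau$-periodic trigonometric polynomial $P$ of degree at most $mJ_n$ with $|D-P|\le Ch_n/m$. The polynomial $P\overline{\phi_v}$ has degree $O_m(J_n)$ and bounded coefficients. By (3.4), its average over $i$ differs from its mean over a period by $O_m(J_n^2/n)=o(h_n)$. Since $m$ is arbitrary,
$$\sum_iD(i)\overline{\phi_v(i)}=nLh_n(a_v+o(1)).$$
Summation by parts and (3.4) give
$$\sum_i\mathbf EZ_i\,\overline{\phi_v(i)}=(\phi_v(1)-1)\sum_iD(i)\overline{\phi_v(i)}+O(J_n).$$
Finally, $\phi_v(1)-1=(-2\pi\iota v_1+o(1))/J_n$, and (3.2) yields (iii). ∎

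## 4. Proofs of Theorems 1, 2 and 3

By Lemma 2, it suffices in Theorems 1 and 2 to consider estimation of $\Lambda(t)=\theta t+D(t)$ from the counts.

**Proof of Theorem 1.** *Upper bound.* The term $t\hat\theta_n$ has mean-squared error $O(1/n)$, so only $D(t)$ needs attention. Put $Q=|j|\,b(|j|,h)/b(n,h)$.

If $j=0$, then $D(t)$ is estimated by zero, with error at most $Lh$. If $j\ne0$ and $b(n,h)<16b(|j|,h)$, the error is at most $L\tau/2$, while $Q>1/16$.

In the remaining case $0<|j|<n$. By Lemma 1, each of the intervals $[0,|j|]$ and $[n-|j|,n]$ contains at most $2b(|j|,h)$ integers $i$ with $\|i\|\le h$. Hence
$$\#I\ge\tfrac12b(n,h)-4b(|j|,h)\ge\tfrac14b(n,h).$$
Lemma 1 also gives $b(n,h)\le8(n/|j|)\,b(|j|,h)$, that is, $j^2/n\le8Q$. We may now apply Lemma 3.

In all three cases the mean-squared error for $D(t)$ is at most $C(h^2+Q)\le C(\rho_n+1/n)$.

*Lower bound.* Applying (3.1) to the constant intensities $\theta_0$ and $\theta_0(1-\frac1{2\sqrt n})$ gives $r_n\ge c/n$. It remains to show that $r_n\ge c\rho_n$ when $\rho_n>0$.

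Now let $h=(\rho_n/2)^{1/2}$. The choice $j=0$ in (2.1) shows that $\rho_n\le\|t\|^2$, so $h<\|t\|$. Put
$$J=\min\big(\{n\}\cup\{|j|:\|t-j\|\le h\}\big)\ge1.$$
Then
$$h^2\le A\,\frac{J\,b(J,h)}{b(n,h)}.\tag{4.1}$$
For $J<n$ this follows from (2.1), and for $J=n$ it follows from $h\le A\le n$.

Consider the function
$$f(s)=\max_{j\in\mathbf Z}\left(h-\|s-j\|-\frac{h|j|}J\right)^+.$$
It is $\tau$-periodic and 1-Lipschitz, and
$$f(0)=h,\qquad f(t)=0,\qquad |f(s+1)-f(s)|\le h/J.$$

Let $S$ be the set of integers $0\le i\le n$ with $f(i)>0$. We count the pairs of integers $(i,i')$ with $i\in S$, $|i'-i|\le2J$ and $\|i'\|\le2h$. For each $i\in S$ there is $j$ with $|j|<J$ and $\|i-j\|<h$. Adding to $i-j$ the integers counted by $b(J,h)$ gives $b(J,h)$ choices of $i'$. On the other hand, every $i'$ satisfies $|i'|\le3n$ and occurs in at most $5J$ pairs. By Lemma 1,
$$\#S\cdot b(J,h)\le5J\,b(3n,2h)\le120J\,b(n,h).$$
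Together with (4.1), this gives
$$\sum_i(f(i+1)-f(i))^2\le2\,\#S\,h^2/J^2\le240A.$$

The intensities $\theta_0$ and $\theta_0+Lf'$ satisfy (1.3). Their values of $\Lambda(t)$ differ by $Lh$, and $\chi\le\exp(240AL^2/\theta_0)$. Hence (3.1) gives $r_n\ge ch^2$, as required. ∎

**Proof of Corollary 1.** (a) Here $\mathbf Z+\tau\mathbf Z=q^{-1}\mathbf Z$. If $qt\in\mathbf Z$, fix $j$ with $\|t-j\|=0$, take $h=n^{-1/2}$, and use $b(n,h)\ge n/p$. Otherwise every $h$ allowed in (2.1) is at least the distance from $t$ to $q^{-1}\mathbf Z$.

(b) For fixed $h\le\tau/2$, equidistribution gives $b(n,h)/n\to4h/\tau$, and some $j$ satisfies $\|t-j\|\le h$. Thus $\rho_n\to0$. For $0<h_0<\|t\|$, every pair in (2.1) with $h\le h_0$ has $j\ne0$, so
$$\rho_n\ge\min\{h_0^2,\ 1/b(n,h_0)\}.\tag{4.2}$$
Therefore $\liminf n\rho_n\ge\tau/(4h_0)$, and $h_0$ can be arbitrarily small.

(c) For the upper bound, take $j=t$ and $h=n^{-1/3}$, and use Lemma 1. For almost every $\tau$, the discrepancy of $(i/\tau)_{i\le n}$ is $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$ [7]. Then $b(n,n^{-1/3})=O(n^{2/3})$, and (4.2) gives the lower bound.

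(d) We have $\|i\|\ge c/|i|$ for $i\ne0$. Together with Lemma 1, this gives $b(x,h)\asymp1+xh$ for $h\le\tau$. Larger $h$ are irrelevant in (2.1). Let $\beta_n$ be the minimum in (d). Since the partial quotients of $\tau$ are bounded, the integers $|j|\le x$ are $C/x$-dense modulo $\tau$. Hence $\beta_n\le Cn^{-1/2}$, and a minimizer satisfies $|j|\le Cn^{1/4}$.

For this $j$ and $h^2=\beta_n+1/n$, we have $\|t-j\|\le h$, $|j|h\le C$ and $|j|\le nh^3$. Thus $\rho_n\le Ch^2$.

Conversely, the expression in (2.1) is at least $h^2+c|j|/(1+nh)$. If $nh\ge1$, this is at least $c(\|t-j\|^2+(|j|/n)^{2/3})$. If $nh<1$, it is at least $\|t\|^2$ for $j=0$, and at least $c$ for $j\ne0$. So $\rho_n\ge c\beta_n$.

The claim for integer $t$ is now immediate. For non-integer $t=p/q$, use $q\|t-j\|\ge\|p-qj\|\ge c/(1+|j|)$. ∎

**Proof of Theorem 2.** Since $(Lh_n)^2=L\tau\sqrt{\theta_0/n}$, we must show that $r_n/(Lh_n)^2\to\Phi=\Phi(\Gamma,\xi)$.

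We use two standard forms of the minimax theorem for squared error; see [14]. In a dominated model, the minimax risk is the supremum of the Bayes risks of finitely supported priors. In a finite-dimensional Gaussian location model with a compact parameter set and a continuous estimand, the posterior mean under a least favourable prior is minimax. That estimator is bounded and continuous.

*Lower bound.* Fix a prior with weights $w_k$ on finitely many $g_k\in\mathcal G$. By (3.3), there are $\kappa_n\to1$ such that all the functions
$$D_k(s)=\kappa_nLh_n\big(g_k(p_n(s))-g_k(0)\big)$$
are $L$-Lipschitz. The intensities $\theta_0+D_k'$ then satisfy (1.3), and
$$\gamma_{k,n}:=D_k(t)/(Lh_n)\to g_k(\xi)-g_k(0).$$
By (3.2) and (3.3),
$$\Delta_{k,i}:=D_k(i+1)-D_k(i)=-\sqrt{\theta_0/n}\,\big(\partial_xg_k(p_n(i))+o(1)\big)$$
uniformly in $i$. Lemma 5(i) gives
$$\frac1{\theta_0}\sum_i\Delta_{k,i}\Delta_{l,i}\to\int_{\mathbb T}\partial_xg_k\,\partial_xg_l.$$

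Let $\ell_{k,n}$ be the likelihood ratio of $\theta_0+D_k'$ with respect to the constant intensity $\theta_0$. Under the latter,
$$\log\ell_{k,n}=\frac1{\theta_0}\sum_i\Delta_{k,i}(Z_i-\theta_0)-\frac1{2\theta_0}\sum_i\Delta_{k,i}^2+o_P(1).$$
By Lyapunov's theorem, the $\ell_{k,n}$ converge jointly in law to the likelihood ratios of the $g_k$ with respect to $g=0$ in (2.3).

The Bayes risk divided by $(Lh_n)^2$ equals
$$\mathbf E_0\min_{d\in\mathbf R}\sum_kw_k\ell_{k,n}(d-\gamma_{k,n})^2.$$
The integrand is a non-negative continuous function of the $\ell_{k,n}$ and $\gamma_{k,n}$. By Fatou's lemma for convergence in law, the lower limit is at least the Bayes risk in (2.3). Taking the supremum over priors gives $\liminf r_n/(Lh_n)^2\ge\Phi$.

*Upper bound.* Fix $0<\varepsilon<1$. Below, $C$ may depend on $\Gamma$ but not on $\varepsilon$, and $|z|$ is the distance from $z$ to $0$ in $\mathbb T$. Choose a Fejér kernel
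$$K(z)=1+\sum_{v\in V}c_ve(v\cdot z)\ge0\qquad\text{with}\qquad\int_{|z|\ge\varepsilon^3}K<\varepsilon.$$
Here $V=-V$ is a finite subset of $\Gamma^*\setminus\{0\}$, and $c_v=c_{-v}\in[0,1]$.

By Lemma 5(i), for large $n$ the measure $\nu_n(du)=\tau^{-1}K(p_n(u))\,du$ is a probability on $[0,\tau)$, and it gives mass at most $\varepsilon$ to $\{u:|p_n(u)|\ge\varepsilon^3\}$. The function
$$\bar D(s)=\int D(s+u)\,\nu_n(du)$$
is $L$-Lipschitz. Expanding $K$ gives
$$\bar D(s)=\text{const}+Lh_n\,g_n(p_n(s)),\qquad g_n(z)=\sum_{v\in V}c_va_ve(v\cdot z).\tag{4.3}$$
We estimate $\bar D-D$ and $\bar D$ separately.

*Step 1: the difference $\bar D-D$.* For each $u$ we choose, measurably, a pair $(j(u),h(u))$ with $\|u-j(u)\|\le h(u)$. We take $j(u)$ from a point of $\Gamma_n$ nearest to $(0,u/h_n)$. For large $n$ this allows the following choices.

- If $|p_n(u)|<\varepsilon^3$, then $|j(u)|\le2\varepsilon^3J_n$, and we take $h(u)=2\varepsilon h_n$.
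- For other $u$, we have $|j(u)|\le CJ_n$, and we take $h(u)=Ch_n$.

In both cases $b(|j(u)|,h(u))\le C$, because the integers counted give distinct points of $\Gamma_n$ in a fixed bounded set. By Lemma 5(ii) and $J_n=o(nh_n)$, we have $\#I(s,j(u),h(u))\ge nh(u)/\tau$ for all $s$ and $u$ once $n$ is large.

Both $J_n/(nh_n)$ and $J_n^2/n$ have order $h_n^2$. Lemma 3 therefore bounds the mean-squared error of $\hat D_n(s,j(u),h(u))$ by $C\varepsilon^2h_n^2$ in the first case, and by $Ch_n^2$ in the second. By Minkowski's inequality,
$$B_n(s)=\int\hat D_n(s,j(u),h(u))\,\nu_n(du)$$
estimates $\bar D(s)-D(s)$ with root-mean-squared error at most $C\varepsilon h_n$, uniformly over $s$ and (1.3).

*Step 2: the function $\bar D$.* Let $\mathcal G_V$ consist of the members of $\mathcal G$ with spectrum in $V$. This set is compact, because $v_2\ne0$ for all $v\in V$. The Fourier coefficients of (2.3) indexed by $V$ are sufficient for this submodel. Hence there is a bounded continuous function $\delta$ of these coefficients that estimates $g(\xi)-g(0)$ with risk at most $\Phi$ on $\mathcal G_V$.

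Let $(W_v)_{v\in V}$ be the Fourier coefficients of a white noise independent of the data. Put
$$U_v=\frac1{\sqrt{n\theta_0}}\sum_iZ_i\overline{\phi_v(i)},\qquad \tilde U_v=-c_vU_v+\Big(1-c_v^2\min\{\hat\theta_n/\theta_0,1\}\Big)^{1/2}W_v.$$
We claim that
$$\limsup_n\ \sup_\lambda\ \mathbf E\left(\delta(\tilde U)-\frac{\bar D(t)-\bar D(0)}{Lh_n}\right)^2\le\Phi.\tag{4.4}$$

Take any sequence of intensities satisfying (1.3). By Lemma 5(iii), every subsequence has a further subsequence along which $\theta\to\theta_*$ and all $a_v$, $v\in V$, converge. Along it, $g_n$ converges to a real trigonometric polynomial $g$ with spectrum in $V$.

Since $\bar D$ is $L$-Lipschitz, (3.3) and (4.3) give $|\partial_yg(p_n(s))|\le1+o(1)$ uniformly in $s$. By Lemma 5(i), the curves $p_n$ become dense in $\mathbb T$, so $g\in\mathcal G_V$. Also, by (4.3), the estimand in (4.4) tends to $g(\xi)-g(0)$.

By Lemma 5(iii), $\mathbf E(-c_vU_v)$ tends to the $v$-th Fourier coefficient of $\partial_xg$. Applying that lemma to $v-w$ when $v\ne w$, and using $\sum_i\mathbf EZ_i=n\theta+O(1)$ when $v=w$, we get
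$$\mathbf E\big[(U_v-\mathbf EU_v)\overline{(U_w-\mathbf EU_w)}\big]\to\frac{\theta_*}{\theta_0}\mathbf 1_{\{v=w\}}.$$
As $U_{-v}=\overline{U_v}$, this determines all covariances of the real and imaginary parts. Moreover, $\hat\theta_n\to\theta_*$ in probability.

Lyapunov's theorem now shows that $\tilde U$ converges in law to the Fourier coefficients of (2.3) at $g$. Since $\delta$ is bounded and continuous, the expectation in (4.4) converges to the risk of $\delta$ at $g$. This proves (4.4).

*Step 3: the estimator.* Put
$$\hat\Lambda=t\hat\theta_n+Lh_n\delta(\tilde U)-B_n(t)+B_n(0).$$
Averaging over $W$ removes the randomization without increasing the risk. Steps 1 and 2, together with $n^{-1/2}=o(h_n)$, give
$$\limsup\frac{\sqrt{r_n}}{Lh_n}\le\sqrt\Phi+C\varepsilon.$$
Letting $\varepsilon\to0$ gives the upper bound. ∎

**Proof of Theorem 3.** We first check measurability. Write $\lambda(s)=f(s/\tau)$ with $f$ of period one. The estimand and the law of (1.2), in total variation, are continuous in $\tau$ uniformly over (1.3). Since estimators may be taken bounded, $R_n(\cdot,t)$ is continuous. The function $\Phi$ is lower semicontinuous: transport a finitely supported prior to nearby lattices by linear maps, and argue as in the lower bound of Theorem 2.

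For $\alpha\in\mathbf R$ and $J>0$, let $\omega(\alpha,J)$ be the pair consisting of the lattice generated by $(1/J,\alpha J)$ and $(0,J)$, and the point $t\,(1/J,\alpha J)$. We use the following known result.

> If $\alpha$ is uniform on a fixed bounded interval, then the law of $\omega(\alpha,J)$ converges weakly to $m_q$ as $J\to\infty$.

For irrational $t$ this is due to Shah [13] and to Elkies and McMullen [2]. It is Theorem 1.1 of [15] with shift vector $(t,0)$. For rational $t$ it is the equidistribution of pieces of closed horocycles, stated in Section 1.1 of [15].

Let $\alpha=1/\tau$, which has a density. Approximation by step functions in $L^1$ shows that $(\tau,\omega(\alpha,n^{1/4}))$ converges in law to the product of the law of $\tau$ and $m_q$.

We have $J_n=\gamma n^{1/4}$ with $\gamma=(L\tau)^{1/2}\theta_0^{-1/4}$. Thus $\omega(\alpha,J_n)$ is the image of $\omega(\alpha,n^{1/4})$ under $\operatorname{diag}(1/\gamma,\gamma)$, a map that preserves $m_q$. The lattice of $\omega(\alpha,J_n)$ is $\Gamma_n$, and its point is $\xi_n+(t/J_n,0)$. Since $t/J_n\to0$, the triple $(\tau,\Gamma_n,\xi_n)$ converges in law to the same product measure.

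By Skorokhod's representation theorem, we may realize this convergence almost surely, with the period now depending on $n$. The limiting lattice is almost surely generic. Theorem 2 therefore applies to almost every realization and yields (2.4).

Under $m_q$ we have $\xi\ne0$ almost surely, so Lemma 4 gives $0<\Phi_q<\infty$. Let $v$ be a shortest non-zero vector of $\Gamma^*$. Siegel's mean value formula for primitive vectors gives
$$\mathbf P(|v|\le r)=3r^2/\pi,\qquad 0<r<1.$$
If $q=\infty$, then given $\Gamma$ the number $v\cdot\xi$ is uniform modulo one. If $q<\infty$, complete $v$ to a basis $v,w$ of $\Gamma^*$. The pair $(v\cdot\xi,w\cdot\xi)$ is then uniform on the elements of order $q$ in $(\mathbf R/\mathbf Z)^2$. By symmetry, $\sin^2(\pi v\cdot\xi)\ge\sin^2(\pi/q)$ with conditional probability at least $1/2$. In both cases Lemma 4 gives $\mathbf P(\Phi_q>x)\asymp1/x$.

Finally, suppose that $\limsup\sqrt nR_n<\infty$ on a set of periods of positive measure. Then the left side of (2.4) is uniformly bounded on some bounded subset of positive measure. Drawing $\tau$ uniformly from that subset contradicts the unboundedness of $\Phi_q$. Likewise, if $\sqrt nR_n\to\infty$ on a set of positive measure, then drawing $\tau$ from that set contradicts the finiteness of $\Phi_q$. This proves (2.5). ∎
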